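# Multi-Agent Online Learning beyond Variational Stability: Multiplicative Weights Is Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most convergence guarantees for multi-agent online learning rest on a weighted potential or on λ-variational stability. We show that without these two structures, the ordinary multiplicative weights algorithm can imitate arbitrary dynamics. Take a smooth game with an interior equilibrium at which the algorithm is linearly stable and the interaction graph is strongly connected, and let the same players play $m$ copies of it side by side. Then exactly one of two things happens. Either the game has a weighted potential or satisfies the non-strict form of λ-variational stability; or, for every smooth map of a ball into its interior and all large $m$, there is an open set of initial weights from which learning iterates that map forever, to any prescribed accuracy per iteration. Neither the payoffs nor the algorithm are designed: the map is encoded in the initial weights. For small step sizes, this behavior survives noise and bounded asynchronous delays. It already occurs for two players routing traffic through a chain of two-link networks.

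**Key words:** multiplicative weights; mirror descent; multi-agent learning; variational stability; potential games; universal dynamics.

**MSC subject classification:** Primary 91A26, 37N40; secondary 91A22, 90C25.

---

## 1. Introduction

An online learner acts repeatedly, observes the gradient of its reward, and adjusts. The standard family of adjustment rules is online mirror descent (OMD), in which the learner adds up its gradients and converts the sum into an action through a mirror map. Its best known member is multiplicative weights (MW) [6]. These rules have small regret against any sequence of concave rewards. When several agents use them against one another, however, small regret says little about where play goes.

Zhou, Mertikopoulos, Bambos, Glynn and Tomlin [21] asked under what assumptions such play settles at a Nash equilibrium. They identified a sufficient condition, *λ-variational stability*, and showed that it remains sufficient under delays and noise. The other general source of guarantees is a weighted potential [14].

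An isolated game may be well behaved for other reasons. With two players and scalar actions, for instance, the dynamics are planar. The two structures above are more durable: they survive when the same players play several copies of the game side by side, as firms do in several markets, or network users on successive stages of a route.

This raises three questions. Is there a third structure with this property? If a game has neither structure, how badly can learning behave? And does it take a contrived algorithm to see that behavior?

### 1.1. Related Work

First, the convergence literature supplies sufficient conditions: diagonal concavity [18], variational stability [13, 21], and potentials [8, 14]. Inequalities of variational stability type also arise as dual certificates for coarse equilibrium notions [1, 2]. Such duality concerns distributions of play. It does not say whether a given distribution is generated by MW, or whether it is generated stably.

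Second, there are many examples of complicated learning, including recurrence in zero-sum games [12] and chaos caused by large steps [16]. Following Smale [19], Andrade, Frongillo and Piliouras proved that replicator dynamics can approximate any flow on a simplex for a finite time [4] and can simulate Turing machines [5]. In those results, the payoffs are constructed from the behavior to be imitated. We start from a given game and determine whether its copies have this capacity.

Third, Kharitenko and Scherer [11] showed that the O'Shea–Zames–Falb test for a linear system in feedback with a convex gradient becomes exact when the system is replicated. Their argument combines shifted copies of a periodic signal with convex interpolation, and we use both ideas. In our setting the system is nonlinear, each player needs a separate convex function, the resulting motion must attract, and the feedback is ultimately fixed to be MW.

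We also use Rockafellar's construction of convex functions from cyclically monotone data [17], the separation argument behind diagonal stability [7], and time-varying decentralized feedback in the spirit of [3]. Universality of rescaled return maps is a viewpoint taken from Turaev [20].

### 1.2. Our Contributions

Our main result, Theorem 5.1, is an exact dichotomy for smooth games with a regular equilibrium (Definition 3.2). Either the game has a weighted potential or is weakly λ-variationally stable, or MW on its copies simulates every smooth map of a ball into its interior. In the second case, stable cycles and chaotic orbits are obtained by choosing only the number of copies and the initial weights.

We reach this result in two stages. Theorem 4.1 proves universality when the regularizers may be chosen, and needs no assumption about equilibria. Theorem 5.1 then transfers the chosen regularizers into the initial weights of MW.

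Finally, Theorem 5.2 carries the conclusion to the discrete algorithm with delays and noise. Corollary 5.3 shows that there is no third structure: a class of such games that is closed under side-by-side play, and on which MW converges, lies in one of the two known families.

## 2. Problem Setup

### 2.1. Multi-Agent Reward Structure: Smooth Games and Their Copies

**Definition 2.1.** A *smooth game* $\mathcal G$ has players $i=1,\dots,N$, compact convex action sets $\mathcal X_i\subset\mathbb R^{d_i}$ with nonempty interior, and rewards $u_i$ that are $C^\infty$ near $\mathcal X=\prod_i\mathcal X_i$. We write
$$d=\sum_i d_i,\qquad v_i=\nabla_{x_i}u_i,\qquad v=(v_1,\dots,v_N),\qquad A(x)=Dv(x).$$

Subscripts on vectors and matrices denote player blocks. A matrix is *uncoupled* if it is block diagonal with respect to the players. A vector *belongs to player $i$* if its other blocks vanish. We identify $\lambda\in\mathbb R^N$ with the matrix that multiplies block $i$ by $\lambda_i$.

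In the *sum* of two $N$-player games, each player chooses an action in both and receives the total reward. We write $\mathcal G^m$ for the sum of $m$ copies of $\mathcal G$. Its profiles are $x=(x^1,\dots,x^m)$ and its gradient field is $V(x)=(v(x^1),\dots,v(x^m))$.

### 2.2. Multiplicative Weights under Delays and Noise

Whenever we discuss MW, we assume that $\mathcal X_i$ is the convex hull of a given finite set $\mathcal A_i$. In a sum of games, these sets are multiplied. Thus in $\mathcal G^m$, player $i$ keeps a weight on each plan $a\in\mathcal A_i^m$ and plays the weighted mean. If $\mathcal G$ is a routing game, then $\mathcal G^m$ consists of $m$ copies of the network in series, and plans are paths.

> **Algorithm 1** Multi-Agent Multiplicative Weights under Delays and Noise
>
> Each player $i$ starts with scores $Y_i^0\in\mathbb R^{\mathcal A_i^m}$. For $t=0,1,\dots$:
>
> $X_i^t=\sum_a a\,e^{Y_i^t(a)}\big/\sum_a e^{Y_i^t(a)}$
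>
> $Y_i^{t+1}(a)=Y_i^t(a)+\alpha^t\sum_{k\in\mathcal D_i^t}\big(\langle V_i(X^k),a\rangle+\xi_i^{k+1}(a)\big)$

This is Algorithm 2 of [21] with the entropic regularizer. The set $\mathcal D_i^t$ contains the rounds whose feedback reaches player $i$ in round $t$.

**Assumption 2.1.** Delays are deterministic, and each feedback arrives exactly once, at most $D$ rounds late. The noise is a martingale difference sequence with conditional second moments at most $\sigma^2$. The steps $\alpha^t$ are positive, nonincreasing and not summable.

### 2.3. Mirror Flows and Simulation

A continuous, strongly convex regularizer $h_i$ on $\mathcal X_i^m$ has a conjugate $f_i(y_i)=\max_{x_i\in\mathcal X_i^m}\{\langle y_i,x_i\rangle-h_i(x_i)\}$, which is convex with Lipschitz gradient. The small-step limit of OMD is the *mirror flow*
$$\dot y=V(x),\qquad x_i=\nabla f_i(y_i).\tag{2.1}$$
The *MW flow* with positive initial weights $\pi_i$ on $\mathcal A_i^m$ is the special case
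$$f_i(y_i)=\log\sum_a\pi_i(a)e^{\langle y_i,a\rangle}.\tag{2.2}$$
Starting it at $y\ne0$ amounts to changing the initial weights.

**Definition 2.2.** A *target* is a smooth map $g$ from the closed unit ball $B^n$ into its interior. A mirror flow *$\varepsilon$-simulates* $g$ if there is a hyperplane with affine coordinates $(s,s')$, containing a cylinder $Z=B^n\times B'$ with $B'$ a convex body, such that:

1. The flow is transverse to the hyperplane on $Z$.
2. There is a smooth $T:Z\to(0,\infty)$ such that the trajectory from $z$ is, at time $T(z)$, at a point $P(z)$ in the relative interior of $Z$. The functions $f_i$ are smooth near these pieces of trajectory, which we call *return trips*.
3. $\|s\circ P-g\circ s\|_{C^1(Z)}<\varepsilon$.

Every trajectory from $Z$ then returns forever, and its successive coordinates satisfy $|s_{j+1}-g(s_j)|<\varepsilon$. The three conditions persist under small $C^1$ perturbations of the flow.

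## 3. λ-Variational Stability and Potentials

### 3.1. Definitions and Properties

**Definition 3.1.** Let $\lambda\in\mathbb R^N_{++}$. A game has a *λ-weighted potential* if $\lambda v=\nabla U$ for some $U$. It is *weakly λ-variationally stable* at $x^*$ if
$$\sum_i\lambda_i\langle v_i(x),x_i-x_i^*\rangle\le0\qquad\text{for all }x\in\mathcal X.\tag{3.1}$$
More generally, a *certificate* is a nonzero pair $(\lambda,q)\in\mathbb R^N\times\mathbb R^d$, with no sign restriction, such that $\langle v(x),\lambda x-q\rangle\le0$ on $\mathcal X$.

For a single equilibrium, the condition of [21] is (3.1) with equality only at $x^*$.

Let $\psi_i(y_i)=\log\sum_{a\in\mathcal A_i}e^{\langle y_i,a\rangle}$. Its gradient is a diffeomorphism onto the interior of $\mathcal X_i$. For interior $x$, let $\Sigma(x)$ be the uncoupled matrix with blocks $\nabla^2\psi_i((\nabla\psi_i)^{-1}(x_i))$. At an interior equilibrium $x^*$, the single-copy MW flow with uniform $\pi$ has linearization $A(x^*)\Sigma(x^*)$.

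**Definition 3.2.** An interior point $p$ is a *hub* if:

1. the directed graph with edges $\{(i,j):A_{ij}(p)\neq0\}$ is strongly connected;
2. for some uncoupled positive definite $S$, all eigenvalues of $A(p)S$ have negative real part.

A Nash equilibrium $x^*$ is *regular* if it is a hub with $S=\Sigma(x^*)$.

Regularity thus says that the players interact and that MW works locally on one copy.

**Lemma 3.1.** *If an equilibrium $x^*$ is a hub, every certificate has $\lambda\in\mathbb R^N_{++}$ and $q=\lambda x^*$.*

*Proof.* Write $A=A(x^*)$, which is invertible. Since $v(x^*)=0$, the function $\langle v(x),\lambda x-q\rangle$ is maximal at $x^*$. The first-order condition gives $q=\lambda x^*$, so $\lambda\ne0$. The second-order condition gives $\lambda A+A^\top\lambda\preceq0$.

Hence $\langle z,\lambda S^{-1}z\rangle$ is nonincreasing along $\dot z=SAz$. All solutions tend to zero, so this form is nonnegative and $\lambda\ge0$. If $\lambda_j=0<\lambda_i$, the $(j,j)$ block of $\lambda A+A^\top\lambda$ vanishes, and therefore so does its $(i,j)$ block $\lambda_iA_{ij}$. Strong connectivity now excludes zero weights. ■

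**Lemma 3.2.** *Suppose $\mathcal G$ has a weighted potential, or is weakly λ-variationally stable at an interior equilibrium. Then no mirror flow of any $\mathcal G^m$ simulates a target.*

*Proof.* Otherwise, let $\mathcal T$ be the union of the return trips. It is compact and forward invariant, and it contains no rest point. Every trajectory in $\mathcal T$ enters the interior of $\mathcal T$ just after crossing the relative interior of $Z$.

In the potential case, $\sum_rU(x^r)$ has derivative $\sum_i\lambda_i\langle\dot y_i,\nabla^2f_i\,\dot y_i\rangle\ge0$. On the trajectory from a maximizer over $\mathcal T$, this vanishes, so $\dot x=0$. Then $\dot y$ is constant, and boundedness forces $\dot y=0$, a contradiction.

In the stable case, consider the λ-Fenchel coupling of [21], which up to a constant is
$$F(y)=\sum_i\lambda_i\Big(f_i(y_i)-\sum_r\langle y_i^r,x_i^*\rangle\Big).$$
It is nonincreasing by (3.1), so its minimum over $\mathcal T$ is attained at an interior point. There $\nabla F=0$, that is, $x^r=x^*$ for all $r$. This is again a rest point. ■

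### 3.2. A Routing Game with Neither Structure

**Example 3.1.** Two players route loads $202$ and $4$ over two parallel links with unit costs $3+w/2+\varphi(w)$ and $w/2$. Here $\varphi$ is smooth and convex, vanishes for $w\le101.5$, and has $\varphi(102)=1$ and $\varphi'(102)=10$. Let $x_i$ be player $i$'s flow on the first link, and $w=x_1+x_2$. Then
$$v_i(x)=b_i-w-x_i-\varphi(w)-x_i\varphi'(w),\qquad (b_1,b_2)=(201,102).$$
The equilibrium, which is unique by [15], is $x^*=(100,1)$. It is regular because $A(x^*)=-\begin{pmatrix}2&1\\1&2\end{pmatrix}$.

At $(96,2)$ and $(99,3)$, inequality (3.1) reads
$$-28\lambda_1+2\lambda_2\le0,\qquad 991\lambda_1-68\lambda_2\le0,$$
and these have no positive solution. A weighted potential would need equal weights, by the form of $A(x^*)$. But $\partial_1v_2-\partial_2v_1=(x_1-x_2)\varphi''(w)$ is not identically zero.

The game therefore has neither structure. In particular, the remark on parallel links in [21, §3.3] requires restrictions on the costs. For $m=1$, the MW flow is planar with negative divergence, so it has no cycles.

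## 4. Universality of Multi-Agent Mirror Descent

We first allow ourselves to choose the regularizers.

**Theorem 4.1.** *Let $\mathcal G$ be a smooth game with a hub $p^\circ$, no weighted potential and no certificate. For every target $g$ and $\varepsilon>0$, there are $m$ and $C^\infty$ strongly convex functions $h_i$ on $\mathbb R^{md_i}$ whose mirror flow in $\mathcal G^m$ $\varepsilon$-simulates $g$, with interior play. Moreover, one can arrange that:*

1. *the whole return map is $\varepsilon$-close in $C^1$ to $(s,s')\mapsto(g(s),0)$;*
2. *if $v(p^\circ)=0$, each copy spends at least a fraction $1-\varepsilon$ of each return trip within distance $\varepsilon$ of $p^\circ$.*

**Remark 4.1.** The proof has six steps, carried out in Appendix A.

1. Separation arguments turn the two missing structures into a finite list of action profiles. Over this list, first-order regrets cancel and there are loops along which all players gain.
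2. Many copies tour the list in different orders. Together they trace a closed curve that is strictly cyclically monotone for every player.
3. That curve is an orbit of a mirror flow. Near it, each player's regularizer can apply a time-dependent convex feedback.
4. Such feedback can read and alter every deviation from the curve, except a common shift in time.
5. Spare copies act as amplifiers. They let one player write what another has read, with either sign.
6. These operations evaluate $g$ once per period. Passing through the hub erases the intermediate results.

## 5. Universality of Multi-Agent Multiplicative Weights

### 5.1. The Dichotomy

**Theorem 5.1.** *Let $\mathcal G$ be a smooth game with a regular equilibrium $x^*$. Exactly one of the following holds.*

1. *For some $\lambda\in\mathbb R^N_{++}$, the game has a λ-weighted potential or is weakly λ-variationally stable at $x^*$.*
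2. *For every target $g$, every $\varepsilon>0$ and all sufficiently large $m$, there are initial weights for which the MW flow of $\mathcal G^m$ $\varepsilon$-simulates $g$.*

*In the second case, the weights can also be chosen so that the MW flow has a linearly stable periodic orbit.*

**Remark 5.1.** Appendix B proves this in three steps.

1. We take the regularizers of Theorem 4.1 and rescale them so that return trips are short.
2. We form many groups of copies and use a mixture of product distributions as initial weights. When the groups move in unison, MW reproduces the chosen mirror map.
3. Differences between groups follow the linearized single-copy MW dynamics. They decay, because every copy spends most of its time near $x^*$.

To obtain chaos, take an interval map $g$ that stretches each of two disjoint intervals across a neighborhood of both. For small $\varepsilon$, the return map has a topological horseshoe [10], so every binary itinerary occurs. All of this applies to Example 3.1.

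### 5.2. Universality under Delays and Noise

**Theorem 5.2.** *Suppose an MW flow $\varepsilon$-simulates $g$, and fix $y^0\in Z$. There is a nonempty open set $\mathcal O$ of initial scores with the following property. Given $D,\sigma$ and $\delta>0$, run Algorithm 1 under Assumption 2.1, with $Y^0\in\mathcal O$ and $\sum_t(\alpha^t)^2$ sufficiently small. Then, with probability at least $1-\delta$:*

1. *play stays a fixed positive distance from all Nash equilibria;*
2. *the linear interpolation of $y^t=y^0+\sum_{k<t}\alpha^kV(X^k)$ meets $Z$ at a sequence of times tending to infinity, at points satisfying $|s_{j+1}-g(s_j)|<\varepsilon$ for all $j$.*

*The same conclusions hold for continuous-time MW started from $\mathcal O$.*

### 5.3. No Third Class of Games

**Corollary 5.3.** *Let $\mathcal C$ be a class of smooth $N$-player games, each with a regular equilibrium, that is closed under sums. Suppose that in every game of $\mathcal C$, continuous-time MW approaches the set of Nash equilibria from a dense set of initial scores. Then there is one $\lambda\in\mathbb R^N_{++}$ such that either all games of $\mathcal C$ have a λ-weighted potential, or all are weakly λ-variationally stable.*

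*Proof.* Fix a regular equilibrium in each game. Let $\Lambda_1(\mathcal G)$ be the set of $\lambda$ in the closed unit simplex for which $\lambda A(x)$ is always symmetric. Let $\Lambda_2(\mathcal G)$ be the set of those satisfying (3.1). Both are compact. They contain only positive vectors, by strong connectivity and Lemma 3.1 respectively.

If both families had empty intersection over $\mathcal C$, finitely many games would witness this. Their sum has a regular equilibrium and neither structure. Theorems 5.1 and 5.2 then give a game in $\mathcal C$ with an open set of nonconvergent initial scores. ■

## 6. Discussion and Future Work

The weights in [21] were introduced to build a Lyapunov function. Our results show that, once games may be played side by side, the resulting condition is necessary outside potential games, up to strictness of the inequality.

The scope of the theorem should be kept in mind. The number of copies is not estimated, and the simulated map appears as a small modulation of a large cycle. The initial weights are correlated across copies, as they must be, since product weights make the copies evolve independently. The first alternative of Theorem 5.1 excludes simulation but does not by itself assert convergence. Finally, mixed extensions of finite games have no hub, in agreement with the absence of stable interior equilibria there [9].

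It would be useful to know how few copies produce a stable cycle in Example 3.1, and to find the corresponding classification for MW when all equilibria lie on the boundary.

## Appendix. Missing Proofs

### A. Proof of Theorem 4.1

We follow the steps of Remark 4.1.

#### Step 1: A list of profiles

Define
$$\Psi(x)=\big(v(x),(\langle v_i(x),x_i\rangle)_i\big)\in\mathbb R^{d+N}.$$
For an oriented triangle $\triangle=(a,b,c)$, define
$$\omega_i(\triangle)=\langle v_i(a),b_i-c_i\rangle+\langle v_i(b),c_i-a_i\rangle+\langle v_i(c),a_i-b_i\rangle.$$
We construct a list of interior profiles $p^1,\dots,p^K$, with repetitions allowed and $K\ge12$, such that:

- **(P1)** The list contains the vertices of finitely many triangles with $\sum_\triangle\omega_i(\triangle)>0$ and $\sum_\triangle\oint_\triangle\langle v_i,dx_i\rangle>0$ for all $i$.
- **(P2)** There are vectors $\zeta^k$ with $\sum_k\langle\zeta_i^k,(A(p^k)\zeta^k)_i\rangle>0$ for all $i$.
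- **(P3)** The list contains $p^\circ$ and affinely spans $\mathbb R^d$. The vectors $\Psi(p^k)$ affinely span $\mathbb R^{d+N}$ and sum to zero.

For (P1), consider the vectors
$$\big(\langle(A(x)\xi)_i,\zeta_i\rangle-\langle(A(x)\zeta)_i,\xi_i\rangle\big)_i\in\mathbb R^N,$$
with $x$ interior and $\xi,\zeta\in\mathbb R^d$. If their span missed $\mathbb R^N_{++}$, separation would give a nonzero $\lambda\ge0$ with $\lambda A(x)$ always symmetric. Strong connectivity forces $\lambda>0$, which gives a weighted potential. Hence some finite sum of these vectors is positive.

For $\triangle=(x,x+\eta\xi,x+\eta\zeta)$, the vector $\omega(\triangle)$ is $\eta^2$ times the displayed vector, up to $O(\eta^3)$. By the trapezoid rule, the line integrals equal $\omega(\triangle)/2+O(\eta^3)$. Small $\eta$ gives (P1).

If (P2) failed for every list, separation would give a nonzero $\lambda\ge0$ with $\langle\lambda\zeta,A(x)\zeta\rangle\le0$ for all $x,\zeta$. By Brouwer's theorem, some $\bar x$ satisfies $\langle v_i(\bar x),x_i-\bar x_i\rangle\le0$ for all $i$ and $x_i$. Then
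$$\langle v(x),\lambda(x-\bar x)\rangle\le\langle v(\bar x),\lambda(x-\bar x)\rangle\le0,$$
which is a certificate.

For (P3), the absence of a certificate means that no nonzero linear functional is nonpositive on the image of $\Psi$. So finitely many interior values of $\Psi$ positively span $\mathbb R^{d+N}$, and hence also span it affinely. Let $\mathcal S$ be the set of finite sums of interior values. By rounding coefficients, every vector lies within a fixed distance $R$ of $\mathcal S$.

The ranges of the derivatives $D\Psi(x)$ also span, since otherwise a nonzero functional of $\Psi$ would be constant. By the submersion theorem, $\mathcal S$ contains a ball. Adding balls, it contains one of radius greater than $R$. Adding this ball to $\mathcal S$ gives $\mathcal S=\mathbb R^{d+N}$. Thus any list can be extended to one on which $\Psi$ sums to zero, and (P3) follows.

If $v(p^\circ)=0$, then $\Psi(p^\circ)=0$. In that case we append copies of $p^\circ$ until they form more than a fraction $1-\varepsilon/2$ of the list.

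#### Step 2: A cyclically monotone closed curve

Call a 1-periodic curve $\gamma$ in $\mathcal X$ *balanced* if $\int_0^1\Psi(\gamma(t))\,dt=0$. Put
$$c_i^\gamma(\tau)=\int_0^1\langle v_i(\gamma(t)),\gamma_i(t+\tau)\rangle\,dt,\qquad R_i^\gamma(\tau)=\int_0^\tau c_i^\gamma.$$
For balanced $\gamma$, we have $c_i^\gamma(0)=0$ and $R_i^\gamma$ is periodic. If $\gamma$ has total variation $\operatorname{Var}(\gamma)$ per period, then
$$|R_i^\gamma(\tau)|\le\max|v|\,\operatorname{Var}(\gamma)\,\tau^2.\tag{A.1}$$
We seek a finite family of smooth balanced curves, with repetitions, such that for some $c>0$,
$$\sum_\gamma R_i^\gamma(\tau)\ge c\tau^2\qquad(|\tau|\le1/2,\ \text{all }i).\tag{A.2}$$

*Step curves.* Divide the period into $K$ equal slots and fill them with the list in some order. This curve is balanced, and $c_i^\gamma$ is linear between multiples of $1/K$. The sum of $c_i^\gamma$ over all $K!$ orders vanishes, because
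$$\sum_k\langle v_i(p^k),p_i^k\rangle=0,\qquad\sum_{k\neq l}\langle v_i(p^k),p_i^l\rangle=0.$$

Now put the vertices of a triangle in three consecutive slots, fix the other slots, and sum over the six orders of the vertices with their signs. A pair of slots that involves at most one of the three contributes zero, by exchanging the other two. The remaining pairs show that the signed sum of $c_i^\gamma$ takes the values
$$\frac{\omega_i(\triangle)}K\,(1,-2,0,2,-1)\quad\text{at}\quad K\tau=-2,-1,0,1,2,$$
and vanishes at the other lattice points of the period. Its integral from $0$ is therefore $\omega_i(\triangle)$ times an even function. That function equals $\tau^2$ for $|\tau|\le1/K$, and is at least $K^{-2}$ for $1/K\le|\tau|\le1/2$.

Sum over the triangles of (P1), and add enough copies of all $K!$ orders to make every multiplicity positive. We obtain a family of step curves with $\sum R_i^\gamma\ge3c\tau^2$ on $|\tau|\le1/2$, for some $c>0$.

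*Smoothing.* Replace every jump by a $C^\infty$ motion along the segment to $p^\circ$ and then along the segment to the next profile. Let the total travel time be $\eta$. Since the vectors $(\Psi(p^k),1)$ span $\mathbb R^{d+N+1}$, changing the resting times by $O(\eta)$ restores both balance and period 1. Call the resulting curves *tours*.

As $\eta\to0$, the tours converge in $L^1$ to the step curves and their variation stays bounded. So their sum $R_i^\eta$ converges uniformly to that of the step curves. By (A.1), $R_i^\eta\ge-C\tau^2$ with $C$ independent of $\eta$.

*Small lags.* Build one more tour $\hat\gamma$ in the same way, with small travel time. During its travel it also goes from $p^\circ$ to each triangle, circles it, and returns along the same segment. Segments traversed both ways cancel, so
$$(c_i^{\hat\gamma})'(0)=\oint_{\hat\gamma}\langle v_i,dx_i\rangle>0.$$
Thus $\hat R_i=R_i^{\hat\gamma}$ is bounded, and $\hat R_i(\tau)\ge\hat c\tau^2$ for $|\tau|\le\tau_0$, with $\hat c,\tau_0>0$.

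Give the curve $\hat\gamma(2^jt)$ weight $2^{-j}$, for $0\le j\le J$. These curves contribute
$$Q_i^J(\tau)=\sum_{j=0}^J4^{-j}\hat R_i(2^j\tau).$$
Only terms with $2^j|\tau|>\tau_0$ can be negative. Summing a geometric series gives $Q_i^J\ge-C'\tau^2$, with $C'$ independent of $J$. For $|\tau|\le2^{-J}\tau_0$, we have $Q_i^J\ge(J+1)\hat c\tau^2$.

Choose a rational $\theta>0$ with $\theta C'\le c$. Next choose $J\ge3$ with $\theta(J+1)\hat c\ge C+c$. Finally choose $\eta$ so small that $R_i^\eta\ge2c\tau^2$ for $2^{-J}\tau_0\le|\tau|\le1/2$. Then $R_i^\eta+\theta Q_i^J\ge c\tau^2$ on $|\tau|\le1/2$. Clearing denominators gives (A.2).

*Shifted copies.* For each $\gamma$ in the family, take the $M$ curves $\gamma(t+l/M)$, $0\le l<M$. Together they form a curve $x(t)$ in the interior of some $\mathcal X^m$. By balance, the functions
$$y(t)=\int_0^tV(x(u))\,du,\qquad a_i(t)=\int_0^t\langle y_i,\dot x_i\rangle\,du$$
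are periodic. Define
$$B_i(t,t')=a_i(t)-a_i(t')-\langle y_i(t'),x_i(t)-x_i(t')\rangle=\int_t^{t'}\!\!\int_t^u\langle\dot y_i(u),\dot x_i(u')\rangle\,du'\,du.$$
As $M\to\infty$, the integrand divided by $M$ converges uniformly to $\sum_\gamma(c_i^\gamma)'(u'-u)$. The double integral of this limit is $\sum_\gamma R_i^\gamma(t-t')$. So for large $M$, and small travel times, we have $md>n$ and:

- **(C1)** $B_i(t,t')\ge c(t-t')^2$ for $|t-t'|\le1/2$.
- **(C2)** Around every time, there are $K$ distinct copies resting at $p^1,\dots,p^K$.
- **(C3)** In every open interval of length $1/3$, each copy visits $p^\circ$, and some copy traverses all the segments $[p^\circ,p^k]$.

Here (C2) comes from the shifts of one tour, and the last part of (C3) comes from $\hat\gamma(2^Jt)$.

By (C1), $\langle\dot x_i,\dot y_i\rangle>0$. Moreover, $x_i$ and $y_i$ are embedded closed curves, since
$$B_i(t,t')+B_i(t',t)=\langle y_i(t)-y_i(t'),x_i(t)-x_i(t')\rangle.$$
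If $v(p^\circ)=0$, small travel times also ensure that each copy rests at $p^\circ$ for more than a fraction $1-\varepsilon$ of the period.

#### Step 3: Realizing local feedback

Write $A(t)=DV(x(t))$. Define uncoupled matrices $H^0(t)$ and $\Pi(t)$ by
$$H_i^0=\frac{\dot x_i\dot x_i^\top}{\langle\dot x_i,\dot y_i\rangle},\qquad \Pi_i=\text{orthogonal projection onto }\dot y_i^\perp.$$
A *local model* is a function $\phi(t,z)=\sum_i\phi_i(t,z_i)$ that is smooth, 1-periodic in $t$ and convex in $z$, and has the form
$$\phi_i=\tfrac12\langle z_i,S_i(t)z_i\rangle+b_i(t,z_i).$$
Here $S_i\succeq0$, and $b_i$ is bounded together with its derivatives. Let $\mathcal M$ be the map from time 0 to time 1 of
$$\dot z=A(t)\big[H^0(t)z+\Pi(t)\nabla\phi(t,\Pi(t)z)\big].\tag{A.3}$$
Let $Q$ be the orthogonal projection onto the hyperplane $\dot y(0)^\perp$.

**Claim.** *Let $Z\subset\dot y(0)^\perp$ be a convex body. There are $\delta>0$ and smooth strongly convex $h_i$ such that the trajectory from $y(0)+\delta z$, $z\in Z$, returns transversally to $y(0)+\dot y(0)^\perp$ at a point $y(0)+\delta P(z)$. We can make $P$ arbitrarily $C^1$-close to $Q\mathcal M$, the return time arbitrarily close to 1, and play arbitrarily close to $x(t)$.*

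Only (C1) is used. First add a small multiple of the identity to $S_i$, and multiply $b_i$ by a cutoff $\chi(z_i/R)$ with $R$ large. The terms involving derivatives of the cutoff change the Hessian by $O(1/R)$. After an arbitrarily small $C^1$ change of $\mathcal M$ on $Z$, we may therefore assume that $S_i\succ0$, that $\phi_i$ is uniformly strongly convex, and that $b_i$ has compact support. Then $H_i=H_i^0+\Pi_iS_i\Pi_i$ is positive definite and $H_i\dot y_i=\dot x_i$.

On a tubular neighborhood of the curve $x_i$, set
$$\tilde h(x_i(t)+\nu)=a_i(t)+\langle y_i(t),\nu\rangle+\tfrac12\langle\nu,H_i(t)^{-1}\nu\rangle,\qquad\nu\perp\dot x_i(t).$$
Along the curve, its gradient is $y_i$. Its Hessian is $H_i^{-1}$, because both matrices send $\dot x_i$ to $\dot y_i$ and they agree as forms on the normal space.

On a sufficiently thin closed tube $\mathcal U$, for some $c'>0$,
$$\tilde h(p)\ge\tilde h(p')+\langle\nabla\tilde h(p'),p-p'\rangle+c'|p-p'|^2\qquad(p,p'\in\mathcal U).$$
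For nearby points this follows from the Hessian. For the other pairs it follows from (C1) and compactness. The maximum of the right side over $p'\in\mathcal U$ is thus a strongly convex extension of $\tilde h$ to $\mathbb R^{md_i}$. Its unconstrained conjugate $f_i$ has Lipschitz gradient and is smooth near the curve $y_i$. On that curve, $\nabla f_i=x_i$ and $\nabla^2f_i=H_i$.

Now perturb $f_i$ within distance $O(\delta)$ of the curve:
$$f_i^\delta(y_i(t)+\nu)=f_i(y_i(t)+\nu)+\delta^2b_i(t,\nu/\delta),\qquad\nu\perp\dot y_i(t).$$
There its Hessian is $H_i^0+\Pi_i\nabla^2\phi_i(t,\nu/\delta)\Pi_i+O(\delta)$, which is positive definite. So $f_i^\delta$ is convex with Lipschitz gradient. Its conjugate $h_i$ is strongly convex, and it is finite everywhere because $f_i^\delta-f_i$ is bounded.

For bounded $z$, with remainder estimated in $C^1$,
$$\nabla f_i^\delta(y_i(t)+\delta z_i)=x_i(t)+\delta\big[H_i^0z_i+\Pi_i\nabla\phi_i(t,\Pi_iz_i)\big]+O(\delta^2).$$
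These actions are interior, so restricting $h_i$ to $\mathcal X_i^m$ does not change them. The rescaled deviation $z$ thus obeys (A.3) up to $O(\delta)$ in $C^1$.

At time $1+\delta\tau$, the rescaled displacement from $y(0)$ is $\tau\dot y(0)+\mathcal M(z)+O(\delta)$. The implicit function theorem gives $P=Q\mathcal M+O(\delta)$ in $C^1$. Finally, mollifying $h_i$ preserves strong convexity and changes the flow arbitrarily little in $C^1$ near these trajectories. This proves the claim.

#### Step 4: Reading and writing

A *port* at time $t$ is a vector that belongs to some player $i$ and is orthogonal to $\dot y_i(t)$. Let $\Phi(t',t)$ be the transition matrix of $\dot z=AH^0z$, and note that $\dot y$ solves this equation. Let $I_1,I_2,I_3$ be the three open thirds of $(0,1)$. We prove:

- **(R)** The functionals $z\mapsto\langle a,\Phi(t,0)z\rangle$, for ports $a$ at times $t\in I_1$, span all functionals that vanish on $\dot y(0)$.
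- **(W)** The vectors $\Phi(1,t)A(t)b$, for ports $b$ at times $t\in I_2$, span $\mathbb R^{md}$.

By (P3) and (C2), for each player $i$ and around each time, some copy rests at a profile with $v_i\ne0$.

For (R), let a solution $z(t)$ be orthogonal to all ports on $I_1$. Then $z=\theta(t)\dot y$ with $\theta(t)\in\mathbb R^N$, and $\dot z=A\theta\dot x$. A resting copy has constant $z^r$, so every $\theta_i$ is locally constant, hence constant on $I_1$. Differentiating $z=\theta\dot y$ now gives $(A\theta-\theta A)\dot x=0$.

Apply this to the copy that traverses all segments, and let its position tend to $p^\circ$. We get
$$(A(p^\circ)\theta-\theta A(p^\circ))(p^k-p^\circ)=0\qquad\text{for all }k.$$
By (P3), $\theta$ commutes with $A(p^\circ)$. By strong connectivity, all $\theta_i$ are equal. So $z$ is a multiple of $\dot y$, which proves (R).

For (W), let $\zeta$ be orthogonal to all the stated vectors, and put $\zeta(t)=\Phi(1,t)^\top\zeta$. On $I_2$ we have $A^\top\zeta(t)=\beta(t)\dot y$ for some $\beta(t)\in\mathbb R^N$, and hence
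$$\dot\zeta(t)=-H^0A^\top\zeta(t)=-\beta\dot x.$$
Resting copies again show that $\beta$ is constant. Thus $\zeta^r(t)=q^r-\beta x^r(t)$ for constants $q^r$.

The equation $A^\top\zeta(t)=\beta\dot y$ now says that $p\mapsto\langle v(p),\beta p-q^r\rangle$ has zero gradient along the path of copy $r$. For the copy that visits the entire list, this function takes the same value at all $p^k$. By (P3), $\beta=0$. Hence $\zeta(t)$ is constant and $A(t)^\top\zeta(t)=0$ on $I_2$. Every copy visits $p^\circ$, where the Jacobian is invertible, so $\zeta=0$.

#### Step 5: Connecting any two ports

*Spare layers.* Repeat the entire curve several times in a larger sum of copies, which preserves (C1). Change coordinates orthogonally across the repetitions so that the first coordinate is their normalized sum. This respects the player blocks.

The deviation space splits into a *main layer* and any desired number of *spare layers*, each equal to $\mathbb R^{md}$. The matrix $A(t)$ acts on each layer separately. On the main layer, $H^0$ and $\Pi$ are as before. On spare layers, $H^0=0$ and $\Pi=I$. Thus a spare layer is motionless until feedback is applied, and every single-player vector in it is a port.

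*Pulses.* Let $\phi$ be a time-independent local model. A *pulse* at time $t$ is the time-one map of
$$z'=A(t)\Pi(t)\nabla\phi(\Pi(t)z),$$
with $t$ frozen. Multiplying $\phi$ by a narrow nonnegative bump of integral one approximates the pulse in $C^1$ on compact sets, by Gronwall's inequality. We may therefore insert finitely many pulses into the evolution $\dot z=AH^0z$, including several in succession at one time.

Pulses include $e^{A(t)S}$ on a spare layer, for every uncoupled $S\succeq0$. They also include the *kick* $I+A(t)ww^\top$ for each port $w$ with $\langle w,A(t)w\rangle>-1$, since this matrix equals $e^{\mu A(t)ww^\top}$ for a suitable $\mu>0$.

*Amplification.* Fix $t$ and write $A=A(t)$. Let $\mathcal P$ be the semigroup generated by the matrices $e^{AS}$ on one spare layer. We claim that for every pair $(j,i)$, the blocks $(GA)_{ji}$, $G\in\mathcal P$, are unbounded.

By (P2) and (C2), some $\zeta$ has $\langle\zeta_i,(A\zeta)_i\rangle>0$ for all $i$. With $S_i=\zeta_i\zeta_i^\top/\langle\zeta_i,(A\zeta)_i\rangle$, we have $SA\zeta=\zeta$, so $e^{\mu AS}A\zeta=e^\mu A\zeta$. The claim therefore holds for at least one pair $(j,i)$.

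Suppose $A_{lj}\ne0$. Avoiding two proper subspaces, choose a small $w$ belonging to $j$ such that $A_{lj}w\ne0$ and $w^\top(GA)_{ji}$ is unbounded. Then
$$\big[(I+Aww^\top)GA-GA\big]_{li}=A_{lj}ww^\top(GA)_{ji},$$
so the claim holds for $(l,i)$. Similarly, for $w$ belonging to $i$,
$$\big[G(I+Aww^\top)A-GA\big]_{jl}=(GA)_{ji}ww^\top A_{il}.$$
This gives the claim for $(j,l)$ whenever $A_{il}\ne0$. Some copy rests at the hub, so strong connectivity gives all pairs.

*Links.* Let $a$ be a port of player $i$ at time $t$, and $b$ a port of player $j$ at time $t'>t$. A *link* is the operation
$$\text{at time }t',\text{ add }\langle a,z(t)\rangle\,A(t')b\text{ to }z.\tag{A.4}$$
We approximate it with one dedicated spare layer that starts at zero.

In that layer, choose small vectors $e,e'$ belonging to $i,j$, and $G\in\mathcal P$ for which $\Gamma=\langle e',GA(t)e\rangle$ has arbitrarily large modulus. Put $\kappa=|\Gamma|^{-1/2}$. At time $t$, kick with $w=\kappa a+e$, and then apply $G$. The dedicated layer now holds $\kappa\langle a,z(t)\rangle GA(t)e$, and the other layers have changed by a linear map of norm $O(\kappa^2)$.

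At time $t'$, kick with $w=\operatorname{sgn}(\Gamma)\kappa b+e'$. On the other layers, the effect is (A.4) up to a linear error of norm $O(\kappa^2)$. Letting $|\Gamma|\to\infty$ gives the approximation.

#### Step 6: Evaluating the target

Choose orthonormal coordinates on $\dot y(0)^\perp$ in the main layer. Let $s$ denote the first $n$ of them, with basis vectors $e_1,\dots,e_n$. Suppose for now that all spare layers start at zero.

Let $S^\circ$ be the matrix in the definition of the hub. Since $\operatorname{tr}(A(p^\circ)S^\circ)<0$, some player has a vector $w$ with $\langle w,A(p^\circ)w\rangle=-1$. Put this vector in $2n$ different spare layers, on a copy that rests at $p^\circ$ at time $1/3$. We get ports $w_k$ of one player with
$$\langle w_k,A(1/3)w_l\rangle=-\delta_{kl}.$$
Call the numbers $\langle w_k,z\rangle$ *registers*, and group them as $(\rho,\rho')\in\mathbb R^n\times\mathbb R^n$. At time $1/3$, a pulse that depends only on the registers moves them by gradient descent. Perform the following operations.

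**(a)** By (R), use links from $I_1$ to time $1/3$ to set the registers to $(s,0)$.

**(b)** Extend $g$ smoothly, and let $\chi$ be a compactly supported cutoff equal to 1 near $B^n\times\{0\}$. Apply the pulse
$$\phi=\tau\Big[\tfrac C2\big(|\rho|^2+|\rho'|^2\big)-\chi(\rho,\rho')\langle\rho',g(\rho)\rangle\Big],$$
with $C$ large enough for convexity. Afterwards, $\rho'=\tau g(s)+O(\tau^2)$ in $C^1$.

**(c)** By (W), use links from time $1/3$ to $I_2$ to add $\tau^{-1}\sum_k\rho_k'e_k$ to the main state at time 1.

**(d)** By (R) and (W), use links from $I_1$ to $I_2$ to add $-\Phi(1,0)Qz(0)$ to that state.

**(e)** For each copy $r$, choose a time in $I_3$ when it visits $p^\circ$. Apply $e^{\mu A(p^\circ)S^\circ}$ to that copy in every spare layer. As $\mu\to\infty$, this erases all spare layers.

Every read of the main layer precedes every write to it. Hence, for an initial state in $\dot y(0)^\perp$ with $s\in B^n$, the final main state is $\sum_kg_k(s)e_k+O(\tau)$ in $C^1$.

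It remains to order the approximations. Take $\tau$ small, and then make the links accurate. With exact erasure in (e), the resulting map is smooth in all initial coordinates, and its spare output is identically zero. Now measure the spare coordinates in a sufficiently small unit. In these coordinates, the map is as $C^1$-close as desired to $(s,s')\mapsto(g(s),0)$ on $Z=B^n\times B'$, where $B'$ is the unit ball of the remaining coordinates.

Keeping that unit fixed, take $\mu$ large and replace the pulses by narrow bumps. This produces a local model with the same property. Step 3 realizes it by a mirror flow. Since $g(B^n)$ is compact and interior to $B^n$, the return map sends $Z$ into its relative interior. This proves the simulation and statement 1. Statement 2 follows because play is arbitrarily close to the repeated curve $x(t)$. ■

### B. Proof of Theorem 5.1

Lemma 3.2 shows that the alternatives are exclusive. Suppose the first fails. By Lemma 3.1 there is no certificate, so Theorem 4.1 applies with $p^\circ=x^*$. We may decrease $\varepsilon$ freely. Let $m$ and $h_i$ be supplied by that theorem.

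**1. Short return trips.** By regularity, there is an inner product on $\mathbb R^d$ with
$$\langle z,A(x^*)\Sigma(x^*)z\rangle_*\le-2c|z|_*^2$$
for some $c>0$. The matrix $A\Sigma$ is bounded and continuous on the interior of $\mathcal X$. By statement 2 of Theorem 4.1, for small $\varepsilon$, its average $\bar A$ along any copy during any return trip satisfies $\langle z,\bar Az\rangle_*\le-c|z|_*^2$.

Replacing $h_i$ by $\eta h_i$ changes each trajectory to $\eta y(t/\eta)$. The simulation is preserved, and return times are multiplied by $\eta$. Over one return trip, the equation
$$\dot z=A(x^r(t))\Sigma(x^r(t))z\tag{B.1}$$
then has transition matrix $I+\eta T\bar A+O(\eta^2)$. For small $\eta$, this is a contraction in $|\cdot|_*$, uniformly over copies and trips.

Let $\psi_i$ now denote the sum of the functions $\psi_i$ over the $m$ copies. Its conjugate $\psi_i^*$ is strongly convex on $\mathcal X_i^m$ and smooth in the interior. Fix $\eta$ small enough that $w_i=\psi_i^*-\eta h_i$ is also strongly convex. Let $f_i$ be the conjugate of $\eta h_i$ on $\mathcal X_i^m$.

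**2. The initial weights.** Fix a player and drop the index $i$. Choose a compact convex set $\mathcal K$ in the interior of the player's action set, whose interior contains the player's actions on all return trips.

Consider $L$ groups of $m$ copies, and write a plan as $a=(a^{(1)},\dots,a^{(L)})$. Using the mixture representation familiar from mean-field spin systems, define
$$\pi(a)\propto\int_{\mathcal K}\exp\sum_{\ell=1}^L\big[w(p)+\langle\nabla w(p),a^{(\ell)}-p\rangle\big]\,dp.$$
Up to an additive constant, the function (2.2) is
$$F_L(y^{(1)},\dots,y^{(L)})=\log\int_{\mathcal K}\exp\sum_\ell J(p,y^{(\ell)})\,dp,$$
where
$$J(p,y)=w(p)-\langle\nabla w(p),p\rangle+\psi(\nabla w(p)+y).$$
Let $D_w$ be the Bregman divergence of $w$. Since $\psi^*=w+\eta h$,
$$J(p,y)=\max_x\{\langle y,x\rangle-\eta h(x)-D_w(x,p)\}.$$

Take $y$ near a return trip and put $\hat x=\nabla f(y)$. Strong convexity of $h$ and $w$ gives, for some $c'>0$,
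$$J(\hat x,y)=f(y),\qquad J(p,y)\le f(y)-c'|p-\hat x|^2.\tag{B.2}$$
Laplace's method now shows that
$$L^{-1}F_L(y,\dots,y)\longrightarrow f(y)\quad\text{in }C^2\text{ near the return trips}.\tag{B.3}$$

To see this, factor $e^{Lf(y)}$ out of the integral and insert a fixed smooth cutoff around $\hat x(y)$. The discarded part is exponentially small, together with its first two derivatives. In the remaining part, substitute $p=\hat x(y)+q/\sqrt L$. The exponent is at most $-c'|q|^2$, and its first two $y$-derivatives are $O(|q|^2)$. By dominated convergence, the integral in $q$ converges in $C^2$ to a positive Gaussian integral. This proves (B.3).

By symmetry, the diagonal $\Delta=\{y^{(1)}=\dots=y^{(L)}\}$ is invariant under the MW flow of $\mathcal G^{mL}$. By (B.3), the flow on $\Delta$ converges in $C^1$ to the chosen mirror flow. So it $\varepsilon$-simulates $g$ for all large $L$.

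**3. Stability of the diagonal.** At a point of $\Delta$, the $(\ell,\ell')$ block of the Hessian of $F_L$ is
$$\delta_{\ell\ell'}\,\mathbb E\big[\nabla^2\psi(\nabla w(p)+y)\big]+\operatorname{Cov}\big(\nabla_yJ(p,y)\big),$$
where $p$ has density proportional to $e^{LJ(p,y)}$. The second term does not depend on $\ell,\ell'$, so it annihilates $\Delta^\perp$.

By (B.2), $p$ concentrates at $\hat x$. Since $\nabla w(\hat x)+y=\nabla\psi^*(\hat x)$, the expectation converges uniformly to the player's blocks of $\bigoplus_r\Sigma(\hat x^r)$. Hence the linearized flow preserves $\Delta^\perp$, and on each copy it converges to (B.1). For large $L$, every return trip therefore contracts $\Delta^\perp$ in the norm $\max_{\ell,r}|z^{(\ell),r}|_*$.

Thicken $Z$ by a sufficiently small ball of this norm in $\Delta^\perp$, and use its radius as the unit for the new coordinates. The enlarged cylinder returns into its relative interior, and $s\circ P$ remains $\varepsilon$-close to $g\circ s$ in $C^1$.

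This treats all large multiples of $m$. Give any remaining copies independent uniform weights, and center their coordinates at the rest point corresponding to $x^*$. By regularity, they only add contracting directions.

Finally, take $g=0$. By statement 1 of Theorem 4.1, the return map on $\Delta$ is a contraction. Its fixed point also contracts in all transverse directions, and so gives a linearly stable periodic orbit. ■

### C. Proof of Theorem 5.2

Let $C(y)$ be the action profile of the given MW flow. Gronwall's inequality, transversality and compactness give $\rho>0$ with the following property. Any Lipschitz curve starting at $z\in Z$ and satisfying
$$|\dot y-V(C(y))|\le\rho\quad\text{almost everywhere}\tag{C.1}$$
stays close to the return trip of $z$. It meets $Z$ at a time close to $T(z)$, at a point whose $s$-coordinate is within $\varepsilon$ of $g(s(z))$. By induction, it does so forever.

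On the compact union of return trips, play is interior and $V\ne0$. Nearby play is therefore bounded away from all Nash equilibria. It remains to verify (C.1), and to check that actual play is close to $C(y)$.

Let $\mathcal O$ be a small ball around the scores $\log\pi_i(a)+\langle y_i^0,a\rangle$, and write
$$Y_i^t(a)=\log\pi_i(a)+\langle y_i^t,a\rangle+E_i^t(a).$$
Player $i$ applies the feedback of round $k$ with a deterministic step $\alpha_i^k\in[\alpha^{k+D},\alpha^k]$. We have $\sum_k(\alpha^k-\alpha_i^k)\le D\alpha^0$, and at most $D$ past rounds are pending at any time. So the gradients contribute $O(D\alpha^0)$ to $E^t-E^0$, uniformly in $t$.

The noise contributes the martingale $M_i^t=\sum_{k<t}\alpha_i^k\xi_i^{k+1}$ with at most $D$ increments removed. Its contribution is thus at most $(2D+1)\sup_t|M_i^t|$. By Doob's inequality,
$$\mathbb E\sup_t|M_i^t|^2\le4\sigma^2\sum_k(\alpha^k)^2.$$
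Hence $\sup_t|E^t-E^0|\to0$ in probability as $\sum_k(\alpha^k)^2\to0$.

Interpolate $y^t$ linearly at the times $\sum_{k<t}\alpha^k$. Actions are Lipschitz functions of scores, so on the $t$-th interval,
$$X^t=C(y)+O(|E^t|+\alpha^0),\qquad\dot y=V(X^t).$$
For a small enough ball $\mathcal O$ and small enough $\sum_k(\alpha^k)^2$, this gives (C.1) for all times, with probability at least $1-\delta$. For continuous-time MW, the same argument applies with $E\equiv E^0$. ■
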